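\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\range}{range}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\allowdisplaybreaks

\title{Denoising as Envelope Descent:\\ A Short Convergence Proof for Gradient-Guided Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Denoising-Corrected Gradient (DCG) guidance, introduced by Zhang, Zhang, Zardini, Amin and Ozdaglar, minimizes an objective over the support of a data distribution by placing a gradient step inside each call to a diffusion denoiser. Their central result is a finite-time stationarity bound for data on a compact $C^2$ submanifold. We give a short proof of this bound. Each step decreases the forward--backward envelope of the problem, up to the denoising error, and verifying this requires no differential geometry. The denoising error is controlled by Jensen's inequality. The argument recovers the original constants, reduces the noise term, and removes all three restrictions on the relaxation parameter. We also include short, complete proofs of the companion theorems for linear-Gaussian data and compact convex sets.
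\end{abstract}

\section{Introduction}

A diffusion model trained on feasible points carries an implicit description of the feasible set. At low noise its denoiser is close to the nearest-point projection onto that set~\cite{permenter,kharitenko}, so it can stand in for the projection in a first-order method. Zhang et al.~\cite{zhang} turn this observation into DCG guidance and prove four convergence theorems: one for linear subspaces, two for convex sets, and one for submanifolds. We regard the last as the main theorem, since it is the only one that allows a nonconvex feasible set and it has by far the longest proof.

The length comes from the choice of Lyapunov function. DCG iterates lie off the manifold, and \cite{zhang} measures progress by the objective at the projected iterate plus a multiple of the squared distance to the manifold. To see that this quantity decreases, one has to linearize two projections in a chart, derive a recursion for the normal displacement, and balance the resulting curvature terms. The denoiser is treated separately, by splitting the posterior into three regions.

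This suggests the question: \emph{Is there a quantity that DCG decreases for reasons that do not involve curvature?}

The forward--backward envelope~\cite{patrinos,themelis} is such a quantity. It is a minimum over the feasible set, so any feasible test point bounds it from above. We test the new iterate with the minimizer from the previous step. The projection then never has to be differentiated or tracked from one step to the next.

\paragraph{Contributions.}
First, we prove the manifold theorem from three short lemmas: a denoising bound, a descent inequality that uses no curvature, and a comparison of the step residual with the Riemannian gradient. The result implies \cite[Theorem~4]{zhang} with its stated constants, and it holds for every relaxation parameter in $(0,1)$. Table~\ref{tab} compares the two proofs.

Second, we derive the denoising bounds for both manifolds and convex sets from one use of Jensen's inequality.

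Third, we prove the other three theorems of~\cite{zhang} over their full parameter ranges. Theorems~1--4 below correspond to Theorems~1--4 there. We use no lemma of~\cite{zhang}. Beyond textbook facts, the only external input is Federer's inequality \eqref{eq:federer}.

\begin{table}[t]
\centering\small
\caption{The two proofs of the manifold theorem. Lemma numbers in the middle column refer to~\cite{zhang}.}
\label{tab}
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
\textbf{Step} & \textbf{Zhang et al.} & \textbf{This paper}\\
\midrule
Denoising error & Near, tail and off-chart integrals (Lemma 5) & Jensen's inequality and the mass of one small ball\\
Staying near $\cM$ & Normal-distance recursion in charts (Lemmas 12--14) & Triangle inequality\\
Descent & Two linearized projections and two coupled recursions (Lemmas 6, 12, 13) & One test point in the envelope\\
Stationarity & Part of the descent estimate & One first-order condition\\
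Summing errors & Three power series & Telescoping\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Limitations.}
The envelope argument needs $\eta L$ to be small, as the manifold theorem assumes. Theorems~1--3 allow $\eta L>1$. For them we condense the optimization arguments of~\cite{zhang}, and the only replaced ingredient is the convex denoising bound. As in~\cite{zhang}, the manifold result is local and concerns the best iterate.

\section{Preliminaries}

\paragraph{Stein denoising.}
Let $\nu$ be the data distribution on $\bR^n$ and let $P_\sigma$ be the density of $\nu*\mathcal N(0,\sigma^2I)$. Differentiating under the integral gives Tweedie's formula for the denoiser:
\begin{equation}\label{eq:tweedie}
\widehat\pi_\sigma(z):=z+\sigma^2\nabla\log P_\sigma(z)
=\frac{\int q\,e^{-\|z-q\|^2/2\sigma^2}\,d\nu(q)}{\int e^{-\|z-q\|^2/2\sigma^2}\,d\nu(q)}.
\end{equation}

\paragraph{DCG guidance.}
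Fix a differentiable $f:\bR^n\to\bR$, a stepsize $\eta>0$ and a relaxation parameter $\epsilon\in(0,1)$. The iteration of~\cite{zhang} runs backward, for $t=T,\dots,1$:
\begin{equation}\label{eq:dcg}
z_t=x_t-\eta\nabla f(x_t),\qquad
x_{t-1}=(1-\epsilon)x_t+\epsilon\,\widehat\pi_{\sigma_t}(z_t),\qquad
\sigma_{t-1}=(1-\epsilon)\sigma_t .
\end{equation}

\paragraph{Notation.}
We write $\pi$ for the nearest-point projection onto the support of $\nu$, and set $p_t=\pi(x_t)$ and $n_t=x_t-p_t$. For a positive definite matrix $M$, let $\|u\|_M^2=u^\top Mu$. A function is $L$-smooth on a set if its gradient is $L$-Lipschitz there. Whenever the segment $[x,x']$ lies in that set,
\begin{equation}\label{eq:taylor}
|f(x')-f(x)-\ip{\nabla f(x)}{x'-x}|\le\tfrac L2\|x'-x\|^2 .
\end{equation}

\section{Denoising as Approximate Projection}

Both denoising bounds below come from the next lemma. It reduces the error to a ratio of two integrals of positive functions.

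\begin{lemma}[Posterior concentration]\label{lem:jensen}
Let $\nu$ have compact support $S$. Fix $z\in\bR^n$, $y\in S$ and $\sigma>0$, and put
\[
W(q):=\frac{\|z-q\|^2-\|z-y\|^2}{2\sigma^2}.
\]
Suppose that $2\sigma^2W(q)\ge\gamma\|q-y\|^2$ on $S$ for some $\gamma>0$. Then, for $0\le\lambda<1$,
\[
\|\widehat\pi_\sigma(z)-y\|^2\le\frac{2\sigma^2}{\gamma(1-\lambda)}\,
\log\frac{\int e^{-\lambda W}d\nu}{\int e^{-W}d\nu}.
\]
\end{lemma}

\begin{proof}
Let $Y$ have law proportional to $e^{-W}\nu$, so that $\widehat\pi_\sigma(z)=\bE Y$ by \eqref{eq:tweedie}. Jensen's inequality gives
\[
\|\bE Y-y\|^2\le\bE\|Y-y\|^2\le\frac{2\sigma^2}{\gamma}\,\bE W(Y)
\le\frac{2\sigma^2}{\gamma(1-\lambda)}\log\bE e^{(1-\lambda)W(Y)}.
\]
The last expectation is the stated ratio.
\end{proof}

\section{Convergence Analysis: Linear-Gaussian Setting}

In this setting the denoiser is an explicit linear map. The proof is in Appendix~\ref{app:linear}.

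\begin{assump}\label{as:linear}
The data law is $\nu=\mathcal N(0,A^\top\Sigma A)$, with $\Sigma\succ0$, $A\in\bR^{d\times n}$ and $AA^\top=I_d$. The objective is $\mu$-strongly convex and $L$-smooth.
\end{assump}

Let the rows of $A^\perp$ be an orthonormal basis of $\ker A$. Put $\Phi_t(x)=f(x)+\frac{\sigma_t^2}{2\eta}\|Ax\|_{\Sigma^{-1}}^2$, and let $x_t^\star$ and $x^\star$ minimize $\Phi_t$ and $f$, respectively, over $\range(A^\top)$.

\begin{theorem}\label{thm:linear}
Let Assumption~\ref{as:linear} hold. Fix $c\in(0,1)$, and let $t_0$ be the largest index with $\sigma_{t_0}^2\le\lambda_{\min}(\Sigma)(1-c)/c$. Suppose that $a:=\eta\mu c<1$ and $\epsilon\eta L\le1$. With $D=\max_{t\le t_0}\|Ax_t^\star\|_{\Sigma^{-1}}$, define
\[
V_t(x)=\Phi_t(A^\top Ax)-\Phi_t(x_t^\star)+\frac{\eta L^2\|A^\perp x\|^2+D^2\sigma_t^2/\eta}{2(1-a)}.
\]
Then $V_{t-1}(x_{t-1})\le(1-\epsilon a)V_t(x_t)$ for $1\le t\le t_0$. Moreover, $\|A^\perp x_0\|=(1-\epsilon)^{t_0}\|A^\perp x_{t_0}\|$ and
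\[
f(A^\top Ax_0)-f(x^\star)\le(1-\epsilon a)^{t_0}V_{t_0}(x_{t_0})+(1-\epsilon)^{2t_0}\frac{\sigma_{t_0}^2}{2\eta}\|Ax^\star\|_{\Sigma^{-1}}^2 .
\]
\end{theorem}

\paragraph{Comparison with prior linear-Gaussian theory.}
Since $\sigma_{t_0}\le\sigma_T$, this gives \cite[Theorem~1]{zhang}. The Lyapunov function and the idea of the proof are theirs.

\section{Convergence Analysis: Convex Constraint Setting}

Here the data fill a convex set, which may have corners. The proofs are in Appendix~\ref{app:convex}.

\begin{assump}\label{as:convex}
The set $\cX$ is compact and convex, with nonempty interior in a $d$-dimensional affine subspace. The law $\nu$ is supported on $\cX$, and its density with respect to $d$-dimensional volume lies in $[\vartheta_-,\vartheta_+]\subset(0,\infty)$. The objective is $L$-smooth on a convex neighborhood of $\cX$ and the iterates.
\end{assump}

\begin{lemma}[Denoising error on a convex set]\label{lem:convex-denoise}
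Under Assumption~\ref{as:convex}, for all $z\in\bR^n$ and $\sigma>0$,
\[
\widehat\pi_\sigma(z)\in\cX,\qquad
\|\widehat\pi_\sigma(z)-\pi(z)\|\le C_\cX\sigma,\qquad
C_\cX:=2\sqrt{\log(2^d\vartheta_+/\vartheta_-)}.
\]
\end{lemma}

Any other constant satisfying this inequality may serve as $C_\cX$ below. The initial infeasibility and the noise enter both theorems through the single number
\[
b:=(1+\epsilon\eta L)\|n_T\|+\epsilon C_\cX\sigma_T .
\]

\subsection{Convergence for Strongly Convex Objectives}

\begin{theorem}\label{thm:strong}
Let Assumption~\ref{as:convex} hold, with $f$ also $\mu$-strongly convex on that neighborhood, and let $x^\star$ minimize $f$ over $\cX$. Suppose that $\epsilon(1+\eta L)\le2$ and $\eta\mu<1$. Define $\rho=1-\epsilon\eta\mu$ and
\begin{gather*}
\cV(p)=f(p)-f(x^\star)+\frac{\|p-x^\star\|^2}{2\eta},\qquad
S_k=\frac{\rho^T-(1-\epsilon)^{kT}}{\rho-(1-\epsilon)^k},\\
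C_\eta=\frac L2+\frac1{2\eta},\qquad
M_\eta=\|\nabla f(x^\star)\|+2C_\eta\operatorname{diam}\cX .
\end{gather*}
Then $\|n_0\|\le(1-\epsilon)^T\|n_T\|$ and
\[
\frac{\|p_0-x^\star\|^2}{2\eta}\le\cV(p_0)\le\rho^T\cV(p_T)+M_\eta bS_1+C_\eta b^2S_2 .
\]
\end{theorem}

\subsection{Convergence for Nonconvex Objectives}

\begin{theorem}\label{thm:nonconvex}
Let Assumption~\ref{as:convex} hold, and suppose that $\epsilon\eta L<2$. Define $G=\max_\cX\|\nabla f\|$, $\alpha=\epsilon\eta(1-\epsilon\eta L/2)$ and $\mathcal G_\eta(p)=(p-\pi(p-\eta\nabla f(p)))/\eta$. Then $\|n_0\|\le(1-\epsilon)^T\|n_T\|$ and
\[
\alpha T\min_{1\le t\le T}\|\mathcal G_\eta(p_t)\|^2\le
\alpha\sum_{t=1}^T\|\mathcal G_\eta(p_t)\|^2\le\max_\cX f-\min_\cX f+\frac{Gb}{\epsilon}+\frac{Lb^2}{2\epsilon}.
\]
\end{theorem}

\paragraph{Comparison with prior convex theory.}
Substituting the definition of $b$ and the bound $b^2\le2(1+\epsilon\eta L)^2\|n_T\|^2+2\epsilon^2C_\cX^2\sigma_T^2$ gives exactly \cite[Theorems~2 and~3]{zhang}. Their denoising bound uses polar coordinates and a radial moment inequality. Ours uses a dilation by $1/2$.

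\section{Convergence Analysis: Riemannian Manifold Setting}\label{sec:manifold}

We now turn to the main theorem. The proofs are in Appendix~\ref{app:manifold}.

\paragraph{Problem setup.}
Let $\cM\subset\bR^n$ be a compact $d$-dimensional $C^2$ submanifold. Let $r_{\rm tub}>0$ be such that every point at distance less than $r_{\rm tub}$ from $\cM$ has a unique nearest point. For $p\in\cM$, the rows of $U_p$ and $V_p$ are orthonormal bases of the tangent and normal spaces, and $\grad_\cM f(p)=U_p^\top U_p\nabla f(p)$.

\begin{assump}\label{as:manifold}
There are positive constants $\rho_0,\kappa,\vartheta_-,L,G$ with the following properties.
\begin{enumerate}
\item[(i)] Each $p\in\cM$ has a chart $\Psi_p(\alpha)=p+U_p^\top\alpha+V_p^\top\phi_p(\alpha)$, defined for $\|\alpha\|<\rho_0$, with $\phi_p(0)=0$, $D\phi_p(0)=0$ and $\|D^2\phi_p\|\le\kappa$.
\item[(ii)] The law $\nu$ is supported on $\cM$ and has density at least $\vartheta_-$ with respect to volume on $\cM$.
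\item[(iii)] With $r:=\min\{r_{\rm tub},\rho_0,1/(6\kappa)\}$, the objective is $L$-smooth and satisfies $\|\nabla f\|\le G$ on $\cU:=\{x:\dist(x,\cM)\le r\}$.
\end{enumerate}
\end{assump}

These are the assumptions of~\cite{zhang}, without the upper bound and the smoothness imposed there on the density. We keep their stepsize condition throughout this section:
\begin{equation}\label{eq:step}
\eta L\le\tfrac1{50},\qquad \eta G\le\tfrac r4 .
\end{equation}

Federer's theorem \cite[Theorem~4.18]{federer}, applied to $\cM$, states that
\begin{equation}\label{eq:federer}
\dist(q-y,T_y\cM)\le\frac{\|q-y\|^2}{2r_{\rm tub}}\qquad\text{for all }q,y\in\cM .
\end{equation}
If $w=z-y$ is normal to $\cM$ at $y$, this gives $2|\ip{w}{q-y}|\le\|w\|\|q-y\|^2/r$. Expanding the square,
\begin{equation}\label{eq:growth}
\Big(1-\frac{\|w\|}r\Big)\|q-y\|^2\le\|z-q\|^2-\|z-y\|^2\le\Big(1+\frac{\|w\|}r\Big)\|q-y\|^2
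\qquad(q\in\cM).
\end{equation}
In particular, $y=\pi(z)$ whenever $\|w\|<r$.

\paragraph{Stein projection lemma.}
Let $\omega_d$ be the volume of the unit ball in $\bR^d$, and set
\[
C^2:=8\big(d+2+|\log(\vartheta_-\omega_d)|\big),\qquad
\bar\sigma:=\min\{r,\ e^{-1},\ (r/4C)^2\}.
\]

\begin{lemma}[Denoising error on a manifold]\label{lem:manifold-denoise}
Under Assumption~\ref{as:manifold}, if $\dist(z,\cM)\le3r/4$ and $0<\sigma\le\bar\sigma$, then
\[
\|\widehat\pi_\sigma(z)-\pi(z)\|\le C\sigma\sqrt{|\log\sigma|}\le r/4 .
\]
\end{lemma}

\paragraph{Convergence.}
The forward--backward envelope of $\min_\cM f$ is
\[
H(x):=\min_{q\in\cM}Q(q,x),\qquad
Q(q,x):=f(x)+\ip{\nabla f(x)}{q-x}+\frac{\|q-x\|^2}{2\eta}.
\]
Completing the square shows that the minimum is attained at a point of $\cM$ nearest to $x-\eta\nabla f(x)$. We work on the set
\[
\cD:=\{x:\ \dist(x,\cM)<r,\ \ \dist(x-\eta\nabla f(x),\cM)\le3r/4\}.
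\]
In the next two lemmas, Assumption~\ref{as:manifold} and \eqref{eq:step} are in force, $x\in\cD$, and
\[
p=\pi(x),\qquad z=x-\eta\nabla f(x),\qquad y=\pi(z),\qquad R=\|x-y\|.
\]

\begin{lemma}[Envelope descent]\label{lem:descent}
Let $\|\widehat y-y\|\le E\le r/4$ and $x^+=(1-\epsilon)x+\epsilon\widehat y$. Then $x^+\in\cD$ and
\begin{equation}\label{eq:descent}
H(x^+)\le H(x)-\frac{\epsilon}{3\eta}R^2+\frac\epsilon\eta E^2 .
\end{equation}
Moreover, for every $x\in\cD$,
\begin{equation}\label{eq:sandwich}
\min_\cM f\le H(x)\le f(p)+\frac{0.51}{\eta}\|x-p\|^2 .
\end{equation}
\end{lemma}

The proof of Lemma~\ref{lem:descent} works for any compact set, with any choice of nearest points. The manifold structure enters the optimization argument only through the next lemma, which concerns a single point.

\begin{lemma}[The residual controls feasibility and stationarity]\label{lem:residual}
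We have $\|x-p\|\le R$ and $\eta\|\grad_\cM f(p)\|\le\frac98R$.
\end{lemma}

Summing \eqref{eq:descent} along the trajectory gives the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:manifold} and \eqref{eq:step} hold, and let $\epsilon\in(0,1)$. Let $t_0\ge1$ be the largest index with $\sigma_{t_0}\le\bar\sigma$, and suppose that $\dist(x_{t_0},\cM)\le r/2$. Define
\[
\Delta:=f(p_{t_0})+\frac{\|n_{t_0}\|^2}{160\eta}-\min_\cM f+\frac{C^2\sigma_{t_0}^2|\log\sigma_{t_0}|}{100\eta}.
\]
Then $p_t$ is well defined for $0\le t\le t_0$, and
\begin{equation}\label{eq:main}
\sum_{t=1}^{t_0}\Big(\frac{\epsilon\eta}{480}\|\grad_\cM f(p_t)\|^2+\frac{\epsilon}{2000\eta}\|n_t\|^2\Big)\le\Delta .
\end{equation}
Hence the smallest summand is at most $\Delta/t_0$.
\end{theorem}

\paragraph{Comparison with prior Riemannian theory.}
Theorem~4 of~\cite{zhang} asserts \eqref{eq:main} with the last term of $\Delta$ replaced by the larger quantity
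\[
\frac{6C^2\sigma_{t_0}^2}{\eta}\big(|\log\sigma_{t_0}|^2+4|\log\sigma_{t_0}|+8\big),
\]
and under the additional hypothesis
\[
\epsilon\le\min\Big\{\frac12,\ \frac1{512\eta(G\kappa+L)},\ \frac{r}{4C\sigma_{t_0}|\log\sigma_{t_0}|}\Big\}.
\]
There, $C$ and $\bar\sigma$ are unspecified constants, depending on $\cM$ and $\nu$, for which the denoising error is at most $C\sigma|\log\sigma|$ when $\sigma\le\bar\sigma$. Our explicit constants have this property on the tube of radius $3r/4$, which contains every point at which the denoiser is evaluated. Thus Theorem~\ref{thm:main} contains their theorem. We keep the weights $480$, $2000$ and $160$ only to make the comparison immediate.

\paragraph{Other denoisers and schedules.}
The proof applies to any denoiser with errors $E_t\le r/4$, and the last term of $\Delta$ then becomes $\frac1{100\eta}\sum_t\epsilon E_t^2$. For any strictly decreasing positive noise schedule, it also proves \eqref{eq:main} with $\epsilon$ replaced by $\epsilon_t=1-\sigma_{t-1}/\sigma_t$ in both the update and the sum.

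\section{Conclusion}

On a manifold, DCG is an inexact descent method for the forward--backward envelope. Descent and confinement follow from the smoothness of $f$ and the triangle inequality. Geometry is needed only to bound the denoising error and to interpret a small residual. Once these roles are separated, the normal-distance recursion and the curvature restriction on $\epsilon$ are no longer needed.

\appendix

\section{Related Works}

\paragraph{Forward--backward envelopes.}
The envelope is due to Patrinos and Bemporad~\cite{patrinos}. Themelis, Stella and Patrinos~\cite{themelis} developed it for nonconvex problems, and theirs is the closest work to our descent argument. The bounds \eqref{eq:sandwich} are versions of their Proposition~4.3. Their formula for the gradient of the envelope shows that, where the formula applies, the forward--backward step is a descent direction. Khanh et al.~\cite{khanh} use the envelope for inexact methods with weakly convex terms. Our contribution is to apply it to the relaxed, inexact update \eqref{eq:dcg}, together with the confinement argument and Lemma~\ref{lem:residual}.

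\paragraph{Denoisers as approximate projections.}
Permenter and Yuan~\cite{permenter} analyze sampling under a relative projection-error model. Kharitenko et al.~\cite{kharitenko} prove a uniform $O(\sigma|\log\sigma|^3)$ bound on $C^3$ manifolds, which \cite{zhang} improves to $O(\sigma|\log\sigma|)$ on $C^2$ manifolds. Wan et al.~\cite{wan} obtain $O(\sigma)$ at a fixed query point, and Leong and Traonmilin~\cite{leong} obtain $O(\sigma\sqrt{|\log\sigma|})$ for uniform laws on convex sets. Zhou et al.~\cite{zhou} combine Federer's inequality with an assumed bound on posterior second moments. The tools behind our denoising bounds are classical. Lemma~\ref{lem:jensen} is the usual free-energy estimate. The dilation in Lemma~\ref{lem:convex-denoise} is a standard device for log-concave measures, in the spirit of~\cite{fradelizi}.

\paragraph{Annealed plug-and-play methods.}
Hurault~\cite{hurault} analyzes the unrelaxed gradient--denoiser iteration with noise decreasing to a positive floor. He proves stationarity for the regularized objective at that floor. The theorems here concern the constrained problem itself.

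\section{Convergence Analysis for the Linear-Gaussian Setting}\label{app:linear}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Gaussian conditioning gives $\widehat\pi_{\sigma_t}(z)=A^\top MAz$ with $M=(I+\sigma_t^2\Sigma^{-1})^{-1}$. For $t\le t_0$ we have $cI\preceq M\preceq I$. Write $u_t=Ax_t$, $v_t=A^\perp x_t$, $h_t(u)=\Phi_t(A^\top u)$ and $\Delta_t=h_t(u_t)-\min h_t$. Then \eqref{eq:dcg} reads
\[
v_{t-1}=(1-\epsilon)v_t,\qquad u_{t-1}=u_t-\epsilon\eta M(g+\delta),
\]
where $g=\nabla h_t(u_t)$ and $\delta=A(\nabla f(x_t)-\nabla f(A^\top u_t))$. Note that $\|\delta\|\le L\|v_t\|$.

The function $h_t$ has a quadratic upper model with matrix $LI+\sigma_t^2\Sigma^{-1}/\eta\preceq(\epsilon\eta M)^{-1}$. Also, $\|g\|^2\ge2\mu\Delta_t$ by strong convexity. Therefore
\[
h_t(u_{t-1})-h_t(u_t)
\le-\epsilon\eta\ip{g}{M(g+\delta)}+\tfrac{\epsilon\eta}2\|g+\delta\|_M^2
=\tfrac{\epsilon\eta}2\big(\|\delta\|_M^2-\|g\|_M^2\big)
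\le\tfrac{\epsilon\eta L^2}2\|v_t\|^2-\epsilon a\Delta_t .
\]
Put $\beta=1-(1-\epsilon)^2\ge\epsilon$. We have $h_{t-1}\le h_t$, and evaluating both functions at $Ax_{t-1}^\star$ gives $\min h_t-\min h_{t-1}\le\beta\sigma_t^2D^2/(2\eta)$. With $N_t:=V_t(x_t)-\Delta_t\ge0$, it follows that
\[
\Delta_{t-1}\le(1-\epsilon a)\Delta_t+\beta(1-a)N_t,\qquad N_{t-1}=(1-\beta)N_t .
\]
Adding these and using $1-\beta a\le1-\epsilon a$ proves the contraction. The remaining bound follows from
\[
f(A^\top u_0)\le h_0(u_0)\le V_0(x_0)+h_0(Ax^\star)=V_0(x_0)+f(x^\star)+\tfrac{\sigma_0^2}{2\eta}\|Ax^\star\|_{\Sigma^{-1}}^2 .\qedhere
\]
\end{proof}

\section{Convergence Analysis for the Convex Setting}\label{app:convex}

\subsection{Proof of Lemma~\ref{lem:convex-denoise}}

By \eqref{eq:tweedie}, $\widehat\pi_\sigma(z)$ is an average of points of $\cX$, so it lies in $\cX$. Take $y=\pi(z)$ in Lemma~\ref{lem:jensen}. Since $\ip{z-y}{q-y}\le0$ for $q\in\cX$, its hypothesis holds with $\gamma=1$.

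The function $W$ is convex and vanishes at $y$, so $W(\frac{q+y}2)\le\frac12W(q)$. The map $q\mapsto\frac{q+y}2$ sends $\cX$ into itself and scales volume by $2^{-d}$. Hence
\[
\int e^{-W/2}\,d\nu\le\vartheta_+\int_\cX e^{-W(\frac{q+y}2)}\,dq
\le2^d\vartheta_+\int_\cX e^{-W(q)}\,dq
\le\frac{2^d\vartheta_+}{\vartheta_-}\int e^{-W}\,d\nu .
\]
Apply Lemma~\ref{lem:jensen} with $\lambda=1/2$.\qed

\subsection{Proof of Theorems~\ref{thm:strong} and~\ref{thm:nonconvex}}

\emph{Comparison with an exact step.}
The point $(1-\epsilon)p_t+\epsilon\widehat\pi_{\sigma_t}(z_t)$ lies in $\cX$ and differs from $x_{t-1}$ by $(1-\epsilon)n_t$. Thus $\|n_{t-1}\|\le(1-\epsilon)\|n_t\|$, which proves the feasibility claims. The map
\[
F(x):=(1-\epsilon)x+\epsilon\pi(x-\eta\nabla f(x))
\]
is $(1+\epsilon\eta L)$-Lipschitz and sends $\cX$ into $\cX$. Nonexpansiveness of $\pi$ and Lemma~\ref{lem:convex-denoise} give
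\begin{equation}\label{eq:shadow}
\|p_{t-1}-F(p_t)\|\le\|x_{t-1}-F(p_t)\|\le\epsilon C_\cX\sigma_t+(1+\epsilon\eta L)\|n_t\|\le b_t:=(1-\epsilon)^{T-t}b .
\end{equation}

\emph{The exact step.}
Let $p,w\in\cX$ and $s=\pi(p-\eta\nabla f(p))-p$, so that $F(p)=p+\epsilon s$. The projection inequality is $\ip{s+\eta\nabla f(p)}{p+s-w}\le0$. Combining it with \eqref{eq:taylor} and expanding $\|p+\epsilon s-w\|^2$ yields
\begin{equation}\label{eq:three}
f(F(p))+\frac{\|F(p)-w\|^2}{2\eta}\le f(p)+\frac{\|p-w\|^2}{2\eta}+\epsilon\ip{\nabla f(p)}{w-p}-\frac{\epsilon(2-\epsilon-\epsilon\eta L)}{2\eta}\|s\|^2 .
\end{equation}

\emph{Theorem~\ref{thm:strong}.}
Take $w=x^\star$. The last term of \eqref{eq:three} is nonpositive. Strong convexity and $\eta\mu<1$ give $\ip{\nabla f(p)}{x^\star-p}\le-\eta\mu\cV(p)$. Hence $\cV(F(p))\le\rho\cV(p)$. On $\cX$, the function $\cV$ is $2C_\eta$-smooth and $\|\nabla\cV\|\le M_\eta$, so \eqref{eq:shadow} gives
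\[
\cV(p_{t-1})\le\rho\cV(p_t)+M_\eta b_t+C_\eta b_t^2 .
\]
Iterate this, using $\sum_{t=1}^T\rho^{t-1}(1-\epsilon)^{k(T-t)}=S_k$. The lower bound on $\cV(p_0)$ holds because $f(p_0)\ge f(x^\star)$.

\emph{Theorem~\ref{thm:nonconvex}.}
Take $w=p$. Since $s=-\eta\mathcal G_\eta(p)$, inequality \eqref{eq:three} becomes $f(F(p))\le f(p)-\alpha\|\mathcal G_\eta(p)\|^2$. By \eqref{eq:shadow},
\[
f(p_{t-1})\le f(p_t)-\alpha\|\mathcal G_\eta(p_t)\|^2+Gb_t+\tfrac L2b_t^2 .
\]
Sum over $t$, using $\sum_tb_t\le b/\epsilon$ and $\sum_tb_t^2\le b^2/\epsilon$.\qed

\section{Convergence Analysis for the Riemannian Manifold Setting}\label{app:manifold}

Assumption~\ref{as:manifold}(i) gives $\|D\phi_p(\alpha)\|\le\kappa\|\alpha\|$ and $\|\phi_p(\alpha)\|\le\kappa\|\alpha\|^2/2$. Recall also that $\kappa r\le1/6$.

\subsection{Proof of Lemma~\ref{lem:manifold-denoise}}

Take $y=\pi(z)$ in Lemma~\ref{lem:jensen}. The vector $z-y$ is normal at $y$ and has length at most $3r/4$, so \eqref{eq:growth} gives
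\[
\tfrac14\|q-y\|^2\le2\sigma^2W(q)\le2\|q-y\|^2\qquad(q\in\cM).
\]
Consider the patch $\{\Psi_y(\alpha):\|\alpha\|<\sigma\}$. It is a graph over a ball of radius $\sigma$, so its volume is at least $\omega_d\sigma^d$. On it $\|\phi_y(\alpha)\|\le\|\alpha\|$, hence $\|q-y\|^2\le2\sigma^2$ and $W\le2$. Therefore $\int e^{-W}d\nu\ge e^{-2}\vartheta_-\omega_d\sigma^d$. Lemma~\ref{lem:jensen} with $\gamma=1/4$ and $\lambda=0$ gives
\[
\|\widehat\pi_\sigma(z)-y\|^2\le8\sigma^2\big(2-\log(\vartheta_-\omega_d)+d|\log\sigma|\big)\le C^2\sigma^2|\log\sigma|,
\]
because $|\log\sigma|\ge1$. Finally, $\sigma|\log\sigma|\le1$, so $C\sigma\sqrt{|\log\sigma|}\le C\sqrt\sigma\le r/4$.\qed

\subsection{Proof of Lemma~\ref{lem:descent}}

We have $R\le\eta G+\|z-y\|\le r$, and
\[
\|x^+-y\|\le(1-\epsilon)R+\epsilon E<r,\qquad\|x^+-x\|\le\epsilon(R+E).
\]
Thus $x$, $x^+$ and $y$ lie in the closed ball of radius $r$ about $y$. This ball is a convex subset of $\cU$, so \eqref{eq:taylor} applies in it. Put $\delta=\nabla f(x^+)-\nabla f(x)$, so that $\|\delta\|\le\epsilon L(R+E)$.

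\emph{Confinement.}
In the identity
\[
x^+-\eta\nabla f(x^+)-y=(1-\epsilon)(z-y)+\epsilon(\widehat y-y)-\epsilon\eta\nabla f(x)-\eta\delta,
\]
the right side has norm at most $(1-\epsilon)\frac{3r}4+\epsilon\big(\frac r4+\frac r4+\frac r{40}\big)\le\frac{3r}4$. Together with $\|x^+-y\|<r$, this shows that $x^+\in\cD$.

\emph{Descent.}
Use $y$ as the test point for $x^+$. Since $H(x)=Q(y,x)$,
\begin{align*}
H(x^+)-H(x)&\le Q(y,x^+)-Q(y,x)\\
&=\big[f(x^+)-f(x)-\ip{\nabla f(x)}{x^+-x}\big]+\ip{\delta}{y-x^+}+\frac{\|y-x^+\|^2-R^2}{2\eta}.
\end{align*}
The first two terms sum to at most $\frac32\epsilon L(R+E)^2\le3\epsilon L(R^2+E^2)$. Convexity of the squared norm gives $\|y-x^+\|^2\le(1-\epsilon)R^2+\epsilon E^2$. Hence
\[
H(x^+)-H(x)\le\frac\epsilon\eta\Big[-\big(\tfrac12-3\eta L\big)R^2+\big(\tfrac12+3\eta L\big)E^2\Big].
\]
Since $\eta L\le1/50$, this implies \eqref{eq:descent}.

\emph{Bounds on $H$.}
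The segments $[x,y]$ and $[x,p]$ lie in $\cU$. By \eqref{eq:taylor},
\[
f(y)\le Q(y,x)=H(x)\le Q(p,x)\le f(p)+\frac{1+\eta L}{2\eta}\|x-p\|^2,
\]
which gives \eqref{eq:sandwich}.\qed

\subsection{Proof of Lemma~\ref{lem:residual}}

The bound $\|x-p\|\le R$ holds because $y\in\cM$. If $R\ge r/4$, then $\eta\|\grad_\cM f(p)\|\le\eta G\le R$. So assume $R<r/4$, which gives $\|z-p\|\le\eta G+R<r/2$.

If $\|z-\Psi_p(\alpha)\|\le\|z-p\|$, then $\|\alpha\|\le\|\Psi_p(\alpha)-p\|\le2\|z-p\|<\rho_0$. Hence $\|z-\Psi_p(\alpha)\|$ attains its minimum over the open ball $\|\alpha\|<\rho_0$, say at $a$. The vector $w=z-\Psi_p(a)$ is normal to $\cM$ at $\Psi_p(a)$ and has length less than $r/2$. By \eqref{eq:growth}, $\Psi_p(a)=y$.

Since $x-p$ is normal at $p$, we have $a=U_p(y-p)=U_p(y-x)$, so $\|a\|\le R$. The first-order condition at $a$ is $U_pw=-D\phi_p(a)^\top V_pw$, so $\|U_pw\|\le\kappa Rr/2\le R/12$. Finally, $\eta\nabla f(x)=(x-y)-w$, and therefore
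\[
\eta\|\grad_\cM f(p)\|\le\|U_p(x-y)\|+\|U_pw\|+\eta L\|x-p\|\le\big(1+\tfrac1{12}+\tfrac1{50}\big)R\le\tfrac98R .
\]
\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Put $E_t=C\sigma_t\sqrt{|\log\sigma_t|}$. We have $x_{t_0}\in\cD$ because $\dist(x_{t_0},\cM)\le r/2$ and $\eta G\le r/4$. By Lemmas~\ref{lem:manifold-denoise} and~\ref{lem:descent} and induction, $x_t\in\cD$ for all $t\le t_0$, and \eqref{eq:descent} holds at each step with $E=E_t$ and $R=R_t:=\|x_t-\pi(z_t)\|$.

The function $\sigma|\log\sigma|$ increases on $(0,e^{-1}]$, and $\epsilon\sigma_t=\sigma_t-\sigma_{t-1}$. Thus
\[
\sum_{t=1}^{t_0}\epsilon E_t^2=C^2\sum_{t=1}^{t_0}(\sigma_t-\sigma_{t-1})\,\sigma_t|\log\sigma_t|\le C^2\sigma_{t_0}^2|\log\sigma_{t_0}| .
\]
Summing \eqref{eq:descent} and applying \eqref{eq:sandwich} at $x_{t_0}$ and $x_0$ gives
\begin{equation}\label{eq:sum}
\frac{\epsilon}{3\eta}\sum_{t=1}^{t_0}R_t^2\le f(p_{t_0})-\min_\cM f+\frac{0.51}\eta\|n_{t_0}\|^2+\frac{C^2\sigma_{t_0}^2|\log\sigma_{t_0}|}{\eta}.
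\end{equation}
By Lemma~\ref{lem:residual}, the $t$th summand in \eqref{eq:main} is at most
\[
\Big(\frac{(9/8)^2}{480}+\frac1{2000}\Big)\frac{\epsilon R_t^2}{\eta}\le\frac{\epsilon R_t^2}{300\eta}.
\]
So the left side of \eqref{eq:main} is at most $\frac1{100}$ times the right side of \eqref{eq:sum}. This is at most $\Delta$, because $f(p_{t_0})\ge\min_\cM f$ and $0.51/100\le1/160$.\qed

\end{document}
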